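\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumptions}{Assumptions}[section]

\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\Norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[A Short Proof of the Optimal Shrinkage Formula]{A Short Proof of the Optimal Shrinkage Formula for Functions of Noisy Symmetric Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

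\begin{abstract}
We consider a symmetric matrix $A$ observed as $\hat A=A+\sigma Z/\sqrt n$, with $Z$ a Wigner matrix. Lolas and Ying found the almost sure limit of $n^{-1}\tr(h(A)(\hat A-z)^{-1})$ and deduced the best eigenvalue shrinkage for estimating $h(A)$. We give a short, self-contained proof of both theorems. It rests on one algebraic identity for the removal of an entry of $Z$, one inequality for the limiting equation, and the bounded differences inequality. There is no Gaussian case, truncation, differentiation or free probability, and the deformed semicircle law is obtained along the way. The noise needs only a finite variance.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem and Assumptions}

Fix $\sigma>0$. An unknown real symmetric $n\times n$ matrix $A_n$, possibly random, is observed through
\[
\hat A_n=A_n+\sigma n^{-1/2}Z_n .
\]
Given a function $h$, we look for the function $f$ that makes $f(\hat A_n)$ closest to $h(A_n)$ in Frobenius norm as $n\to\infty$. We write $\mu_n$ for the empirical spectral distribution of $A_n$, and we usually drop the index $n$ from matrices.

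\begin{assumptions}\label{assume}
The following hold throughout.
\begin{enumerate}
\item Almost surely, $\mu_n$ tends weakly to a nonrandom probability measure $H$.
\item $Z_n$ is symmetric and independent of $A_n$. Its entries on and above the diagonal are independent copies of a fixed real random variable with mean $0$ and variance $1$.
\end{enumerate}
\end{assumptions}

\citet{LY} also require a finite fourth moment, that the $Z_n$ be corners of one infinite array, and that the spectrum of $A_n$ eventually lie in a compact interval $[h_1,h_2]$. We need none of these. Their $h$ is continuous near $[h_1,h_2]$. Restricting it to that interval and extending it by constants changes neither $h(A_n)$ for large $n$ nor any integral against $H$. Their setting is therefore covered by bounded continuous $h:\R\to\R$.

\subsection{Our Contributions}

\begin{enumerate}
\item We prove the trace limit, Theorem 2.2 of \citet{LY}, by one direct argument for all noise distributions and all $A$, diagonal or not. The central step is the identity \eqref{eq:identity}.
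\item We show that the single inequality \eqref{eq:cubic} gives both uniqueness for the limiting equation and continuity of its solution up to the real axis. As a result, we quote no theorem about random matrices or about the regularity of free convolution.
\item We deduce the optimal shrinkage formula, their Theorem 3.1, without contour integrals or a bound on $\Norm{Z}$. We also verify that the formula extends continuously to the points where it reads $0/0$, so that the minimum is attained.
\end{enumerate}

\subsection{Related Work}

Traces that mix a resolvent with a function of the unperturbed matrix were introduced for covariance matrices by \citet{LP}. For additive Gaussian noise, \citet{AB} computed the limit in expectation and the overlap kernel that appears in \eqref{eq:kernel}. The shrinker for $h(t)=t$ is due to \citet{BABP}. The case $h=1$ of the trace limit is the deformed semicircle law, which goes back to \citet{P72}.

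The proof of \citet{LY} has three stages. Gaussian noise is treated with Schur complements and moment bounds for quadratic forms. General noise is then truncated and recentered. Finally, the Gaussian answer is transferred by polynomial approximation and the almost sure asymptotic freeness of Wigner and deterministic matrices, a substantial combinatorial theorem \citep{MS}. The deformed semicircle law, the boundary regularity proved by \citet{Biane} and the almost sure bound on $n^{-1/2}\Norm{Z}$ are further inputs. The transfer can instead be made by Lindeberg replacement \citep{Chatterjee}, which needs only a finite variance, so we do not present our weaker hypotheses as a new result. That method uses three derivatives of the resolvent. Like the more recent comparison method of \citet{Tropp}, it leaves the Gaussian case to be proved separately.

The closest work is the resolvent method of \citet{KKP}, which derives an approximate equation for the mean resolvent by a cumulant expansion and closes it with a variance bound. Our outline comes from there. \citet{P05} gives a simple version for Gaussian matrices. For general $A$, the method was used by \citet{CDFF} and \citet{Capitaine} when the entries have a symmetric law with a Poincar\'e inequality, and by \citet{HKR} when all moments are finite. These three papers aim at much finer conclusions than ours, and the last points out that expanding the resolvent in a single entry is an alternative to cumulants. Our observation is that, for the present theorem, the whole expansion can be replaced by one exact identity, with no Taylor remainder and no moment beyond the second.

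Two other ideas are borrowed. Concentration through row exposure and rank bounds is standard; see \citet{GL} and \citet{BCC}. Boundedness and cube-root regularity of the limiting Stieltjes transform are known from \citet{Biane} and, for more general equations, from \citet{AEK}. We obtain them by making the usual Cauchy--Schwarz proof of uniqueness quantitative.

\subsection{Organization of the Paper}

Section \ref{sec:traces} states the limit theorem for mixed traces, and Section \ref{sec:shrink} states the shrinkage theorem. All proofs are in Section \ref{sec:proofs}.

\section{Almost Sure Limits for Mixed Traces}\label{sec:traces}

The Stieltjes transform of a finite measure $\nu$ on $\R$ is $\int(x-z)^{-1}d\nu(x)$, for $z$ in the open upper half-plane $\C^+$. We call $m\in\C$ a \emph{solution at} $z\in\C^+$ if
\begin{equation}\label{eq:pastur}
\im m\ge0\qquad\text{and}\qquad m=\int\frac{dH(t)}{t-z-\sigma^2m}.
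\end{equation}
We need only one deterministic statement about this equation.

\begin{proposition}\label{prop:cubic}
If $m$ and $m'$ are solutions at $z$ and $z'$, then $\sigma\abs{m}\le1$ and
\begin{equation}\label{eq:cubic}
\sigma^4\abs{m-m'}^3\le2\abs{z-z'}.
\end{equation}
\end{proposition}

The next result contains Theorem 2.2 of \citet{LY}, together with the extension to discontinuous $h$ that they mention after it.

\begin{theorem}\label{thm:trace}
There is exactly one solution $m(z)$ at each $z\in\C^+$. Let $h:\R\to\R$ be bounded, Borel and continuous at $H$-almost every point. Then almost surely, for all $z\in\C^+$,
\begin{equation}\label{eq:main}
\frac1n\tr\left(h(A)(\hat A-z)^{-1}\right)\longrightarrow m_h(z):=\int\frac{h(t)\,dH(t)}{t-z-\sigma^2m(z)}.
\end{equation}
\end{theorem}

By \eqref{eq:cubic}, $m$ is uniformly continuous, so it extends continuously to $\C^+\cup\R$. For real $x$ we put $v(x)=\im m(x)$. Inverting the Stieltjes transforms in \eqref{eq:main} gives the following.

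\begin{corollary}\label{cor:weak}
Let $h:\R\to\R$ be bounded and continuous.
\begin{enumerate}
\item The limit $v_h(x)=\lim_{\eta\downarrow0}\im m_h(x+i\eta)$ exists for every real $x$, and $\abs{v_h}\le\Norm{h}_\infty v$. Where $v(x)>0$,
\begin{equation}\label{eq:kernel}
\frac{v_h(x)}{v(x)}=\int h\,dK_x,\qquad dK_x(t):=\frac{\sigma^2\,dH(t)}{\abs{t-x-\sigma^2m(x)}^2},
\end{equation}
and $K_x$ is a probability measure.
\item The measure $d\hat\mu=\pi^{-1}v(x)\,dx$ is a probability measure with Stieltjes transform $m$. Almost surely, for every bounded Borel $f$ that is continuous at each point of $\supp\hat\mu$,
\begin{equation}\label{eq:mixed}
\frac1n\tr\left(h(A)f(\hat A)\right)\longrightarrow\frac1\pi\int f(x)v_h(x)\,dx.
\end{equation}
\end{enumerate}
\end{corollary}

\begin{remark}
Taking $h=1$ shows that $\hat\mu$ is the limiting spectral distribution of $\hat A$. Thus $m$ is the function $m_{\hat\mu}$ of \citet{LY}, and $\hat\mu$ is the free convolution that they denote by $H\boxplus\rho_{sc;\sigma^2}$.
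\end{remark}

\section{Optimal Nonlinear Shrinkage}\label{sec:shrink}

We now return to the estimation problem. Formula \eqref{eq:mixed} evaluates the cross term in the Frobenius loss, and completing the square gives Theorem 3.1 of \citet{LY} in the following form.

\begin{theorem}\label{thm:shrink}
Let $h:\R\to\R$ be bounded and continuous. The ratio $v_h/v$ extends from $\{v>0\}$ to a bounded continuous function $f_h^*$ on $\R$, which is uniquely determined on $\supp\hat\mu$. Let $f$ be real, bounded and continuous on an open interval that contains $\supp\hat\mu$ and, for large $n$, the spectrum of $\hat A$. Then almost surely
\begin{equation}\label{eq:risk}
\lim_{n\to\infty}\frac1n\Norm{f(\hat A)-h(A)}_F^2=\int(f-f_h^*)^2\,d\hat\mu+\int h^2\,dH-\int(f_h^*)^2\,d\hat\mu .
\end{equation}
In particular, $f$ minimizes the limiting loss if and only if $f=f_h^*$ on $\supp\hat\mu$.
\end{theorem}

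\section{Proofs}\label{sec:proofs}

We take $\sigma=1$ throughout. The general case follows on replacing $A$, $z$, $m$, $h$, $f$ by $A/\sigma$, $z/\sigma$, $\sigma m$, $h(\sigma\,\cdot)$, $f(\sigma\,\cdot)$ and rescaling $H$ accordingly. Besides basic analysis and probability, we use two standard facts.

\smallskip
\noindent\textbf{Bounded differences} \citep{McD}. Let $F$ be a real function of $n$ independent random vectors. If changing any one vector changes $F$ by at most $c$, then $\mathbb{P}(\abs{F-\E F}\ge s)\le2\exp(-2s^2/(nc^2))$ for $s>0$.

\smallskip
\noindent\textbf{Stieltjes continuity and inversion} \citep[see][]{GH}. Suppose that the Stieltjes transforms of probability measures $\nu_n$ converge pointwise on $\C^+$ to a function $s$, and that $-iy\,s(iy)\to1$ as $y\to\infty$. Then $s$ is the transform of a probability measure $\nu$, and $\nu_n\to\nu$ weakly. Moreover, $\pi^{-1}\im s(x+i\eta)\,dx\to\nu$ weakly as $\eta\downarrow0$.

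\subsection{Proofs for Section \ref{sec:traces}}

\begin{proof}[Proof of Proposition \ref{prop:cubic}]
Consider $p(t)=(t-z-m)^{-1}$ and $q(t)=(t-z'-m')^{-1}$ in $L^2(H)$. The imaginary part of \eqref{eq:pastur} reads $\im m=(\im z+\im m)\Norm{p}_2^2$. Hence $\abs{m}\le\Norm{p}_2\le1$, and likewise $\Norm{q}_2\le1$.

Put $c=\int pq\,dH$, so that $\abs{c}\le1$. Integrating $p-q=(z-z'+m-m')pq$ gives
\[
(1-c)(m-m')=c\,(z-z').
\]
Since $m$ and $m'$ have nonnegative imaginary parts,
\[
\abs{m-m'}^2\le\abs{m-\overline{m'}}^2\le\Norm{p-\bar q}_2^2\le2-2\re c\le2\abs{1-c}.
\]
Multiplying by $\abs{m-m'}$ proves \eqref{eq:cubic}.
\end{proof}

For the next two lemmas, $A$ is deterministic and $z\in\C^+$ is fixed. We write
\[
\eta=\im z,\quad \tau=n^{-1}\tr,\quad W=n^{-1/2}Z,\quad G=(A+W-z)^{-1},\quad g=\tau(G).
\]
With $\Norm{\cdot}$ the operator norm, the resolvent at $z$ of any real symmetric matrix has norm at most $1/\eta$, and every matrix $X$ satisfies
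\begin{equation}\label{eq:rank}
\abs{\tau(X)}\le n^{-1}\rank(X)\Norm{X}.
\end{equation}
In both lemmas $B$ is a deterministic complex matrix with $\Norm{B}\le1$.

\begin{lemma}\label{lem:conc}
For $s>0$ we have $\mathbb{P}\left(\abs{\tau(BG)-\E\tau(BG)}\ge s\right)\le4\exp(-n\eta^2s^2/16)$.
\end{lemma}

\begin{proof}
The $n$ vectors $(Z_{ij})_{j\ge i}$ are independent. Changing one of them alters $W$ in one row and one column. The resulting difference $G-G'=G(W'-W)G'$ has rank at most $2$ and norm at most $2/\eta$. By \eqref{eq:rank}, $\tau(BG)$ changes by at most $4/(n\eta)$. Apply the bounded differences inequality to its real and imaginary parts.
\end{proof}

\begin{lemma}\label{lem:mean}
We have $\abs{\E\tau\big(B(W+g)G\big)}\le\varepsilon_n$, where $\varepsilon_n\to0$ and $\varepsilon_n$ does not depend on $A$ or $B$.
\end{lemma}

\begin{proof}
Write $W=\sum_{i\le j}Z_{ij}S_{ij}$, where $S_{ij}$ equals $n^{-1/2}$ at positions $(i,j)$ and $(j,i)$ and is zero elsewhere. Matrix multiplication gives
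\[
\sum_{i\le j}S_{ij}GS_{ij}=gI+n^{-1}(G^\intercal-\diag G),
\]
where $\diag G$ is the diagonal part of $G$. Therefore
\begin{equation}\label{eq:sum}
(W+g)G=\sum_{i\le j}S_{ij}\left(Z_{ij}G+GS_{ij}G\right)-n^{-1}(G^\intercal-\diag G)G.
\end{equation}
The last term has norm at most $2/(n\eta^2)$.

Fix $i\le j$ and abbreviate $\xi=Z_{ij}$ and $S=S_{ij}$. Let $R$ be the resolvent $G$ with $\xi$ set to zero, and let $D=G-R$. The resolvent identity says that $D=-\xi RSG$. Adding $\xi G=\xi R-\xi^2RSG$ to $GSG=RSG+DSG$, we obtain
\begin{equation}\label{eq:identity}
\xi G+GSG=\big[\xi R+(1-\xi^2)RSR\big]+\big[DSG+(1-\xi^2)RSD\big].
\end{equation}
The first bracket has mean zero, because $R$ is independent of $\xi$. The second has norm at most $n^{-1/2}\eta^{-1}(2+\xi^2)\Norm{D}$, and
\[
\Norm{D}\le\min\left(\frac2\eta,\frac{\abs{\xi}}{\eta^2\sqrt n}\right).
\]
Since $S$ has rank at most $2$ and norm $n^{-1/2}$, \eqref{eq:rank} yields
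\[
\abs{\E\tau\big(BS(\xi G+GSG)\big)}\le\frac{2}{n^2\eta}\,\E\left[(2+\xi^2)\Norm{D}\right].
\]
The sum in \eqref{eq:sum} has at most $n^2$ terms, so we may take
\[
\varepsilon_n=\frac{2}{\eta^2}\,\E\left[(2+\xi^2)\min\left(2,\frac{\abs{\xi}}{\eta\sqrt n}\right)\right]+\frac{2}{n\eta^2}.
\]
This tends to zero by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:trace}]
Fix $z\in\C^+$ and assume, without loss of generality, that $\Norm{h}_\infty\le1$.

\smallskip
\noindent\textbf{Step 1: the mean.} Let $(A_n)$ be any deterministic sequence with $\mu_n\to H$. Put $b_n=\E g$ and $M=(A-z-b_n)^{-1}$. We have $\abs{b_n}\le1/\eta$ and $\im b_n\ge0$, hence $\Norm{M}\le1/\eta$. The resolvent identity gives
\[
M-G=M(W+g)G+(b_n-g)MG.
\]
Multiply by $h(A)$ and apply $\E\tau$. Using Lemma \ref{lem:mean} with $B=\eta\,h(A)M$, we get
\begin{equation}\label{eq:approx}
\abs{\int\frac{h(t)\,d\mu_n(t)}{t-z-b_n}-\E\tau(h(A)G)}\le\frac{\varepsilon_n}{\eta}+\frac{\E\abs{g-b_n}}{\eta^2}.
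\end{equation}
The right side tends to zero, by Lemma \ref{lem:conc} with $B=I$.

Suppose that $b_n\to b$ along a subsequence. Replacing $b_n$ by $b$ changes the integral in \eqref{eq:approx} by at most $\abs{b_n-b}/\eta^2$. Since $\mu_n\to H$, along this subsequence
\begin{equation}\label{eq:sub}
\E\tau(h(A)G)\longrightarrow\int\frac{h(t)\,dH(t)}{t-z-b}.
\end{equation}
For $h=1$ the left side is $b_n$, so $b$ is a solution at $z$. The bounded sequence $(b_n)$ has a limit point, so a solution $m(z)$ exists. It is unique by \eqref{eq:cubic} with $z'=z$. Hence $b_n\to m(z)$, and \eqref{eq:sub} holds along the whole sequence with limit $m_h(z)$.

\smallskip
\noindent\textbf{Step 2: almost sure convergence.} Now let $A_n$ be random. Since $Z_n$ is independent of $A_n$, Step 1 shows that $\E[\tau(h(A_n)G)\mid A_n]\to m_h(z)$ almost surely. Apply Lemma \ref{lem:conc} conditionally on $A_n$, with $B=h(A_n)$. Its bound is summable and does not depend on $A_n$, so the Borel--Cantelli lemma gives \eqref{eq:main} almost surely at our fixed $z$.

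Thus almost surely \eqref{eq:main} holds on a countable dense subset of $\C^+$. Its left side is $\delta^{-2}$-Lipschitz on $\{\im z\ge\delta\}$ for each $\delta>0$, and its right side is continuous by \eqref{eq:cubic}. It therefore holds for all $z\in\C^+$.
\end{proof}

\begin{remark}
The law of the diagonal entries is immaterial. If they are independent of each other and of the rest, with $\E\abs{Z_{ii}}$ bounded, then each of the $n$ terms with $i=j$ in \eqref{eq:sum} contributes $O(n^{-3/2})$ to Lemma \ref{lem:mean}, directly by \eqref{eq:rank}. This covers the Gaussian Orthogonal Ensemble, whose diagonal has variance $2$.
\end{remark}

\begin{proof}[Proof of Corollary \ref{cor:weak}]
(1) Put $\omega(z)=z+m(z)$. Then
\begin{equation}\label{eq:im}
\im m_h(z)=\im\omega(z)\int\frac{h(t)\,dH(t)}{\abs{t-\omega(z)}^2}.
\end{equation}
Comparing with $h=1$, for which $m_h=m$, we find
\begin{equation}\label{eq:dom}
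\abs{\im m_h(z)}\le\Norm{h}_\infty\im m(z)\le\Norm{h}_\infty .
\end{equation}
Let $z=x+i\eta$ with $\eta\downarrow0$. If $v(x)=0$, then \eqref{eq:dom} gives $v_h(x)=0$. If $v(x)>0$, then $\omega(z)\to\omega(x)\in\C^+$, and bounded convergence in \eqref{eq:im} gives \eqref{eq:kernel}. The case $h=1$ shows that $K_x$ has mass one. The bound on $v_h$ follows from \eqref{eq:dom}.

(2) By linearity we may assume that $h\ge1$. Let $\hat w_1,\dots,\hat w_n$ be orthonormal eigenvectors of $\hat A$, with eigenvalues $\hat\lambda_1,\dots,\hat\lambda_n$, and consider the probability measure
\[
\nu_n=\frac{1}{\tr h(A)}\sum_{i=1}^n\left(\hat w_i^\intercal h(A)\hat w_i\right)\delta_{\hat\lambda_i}.
\]
It satisfies $\int f\,d\nu_n=\tau(h(A)f(\hat A))/\tau(h(A))$. Almost surely $\tau(h(A))\to\kappa:=\int h\,dH$, and by Theorem \ref{thm:trace} the Stieltjes transform of $\nu_n$ tends to $m_h/\kappa$ on $\C^+$. Since $\abs{m}\le1$ and $\im m\ge0$, dominated convergence gives $-iy\,m_h(iy)\to\kappa$ as $y\to\infty$. So $\nu_n$ converges weakly to a probability measure $\nu$ with transform $m_h/\kappa$.

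By \eqref{eq:dom}, we may pass to the limit in the inversion formula, tested against a continuous function of compact support. This gives $d\nu=(\pi\kappa)^{-1}v_h(x)\,dx$. The case $h=1$ proves the claims about $\hat\mu$. In general $\nu$ is carried by $\supp\hat\mu$, by part (1). Hence $f$ is continuous $\nu$-almost everywhere, and $\int f\,d\nu_n\to\int f\,d\nu$. This is \eqref{eq:mixed}.
\end{proof}

\subsection{Proofs for Section \ref{sec:shrink}}

\begin{proof}[Proof of Theorem \ref{thm:shrink}]
Let $U=\{v>0\}$. Since $v$ is continuous, $\supp\hat\mu=\overline U$. To extend $v_h/v$ continuously to $\overline U$, it suffices to show that $(v_h/v)(x_k)$ converges whenever $x_k\in U$ and $x_k\to x\in\R$. Put $a=x+\re m(x)$. By \eqref{eq:kernel},
\[
\frac{v_h(x_k)}{v(x_k)}-h(a)=\int\big(h(t)-h(a)\big)\,dK_{x_k}(t).
\]
The integral over $\abs{t-a}\le\delta$ is at most $\sup_{\abs{t-a}\le\delta}\abs{h(t)-h(a)}$ in modulus, which is small with $\delta$, uniformly in $k$. On $\abs{t-a}>\delta$, the density of $K_{x_k}$ with respect to $H$ converges pointwise and is at most $4/\delta^2$ for large $k$, so this part of the integral converges. The sequence is therefore Cauchy. The resulting extension to $\overline U$ is unique and bounded by $\Norm{h}_\infty$, and Tietze's theorem extends it to a bounded continuous function $f_h^*$ on $\R$.

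Since $v_h$ vanishes wherever $v$ does, $\pi^{-1}v_h\,dx=f_h^*\,d\hat\mu$. Extend $f$ by zero outside its interval, and apply \eqref{eq:mixed} to the pairs $(1,f^2)$ and $(h,f)$. Almost surely,
\begin{align*}
\frac1n\Norm{f(\hat A)-h(A)}_F^2
&=\tau\big(f(\hat A)^2\big)-2\tau\big(h(A)f(\hat A)\big)+\tau\big(h(A)^2\big)\\
&\longrightarrow\int f^2\,d\hat\mu-2\int ff_h^*\,d\hat\mu+\int h^2\,dH .
\end{align*}
Completing the square gives \eqref{eq:risk}. As $f-f_h^*$ is continuous on $\supp\hat\mu$, the first integral in \eqref{eq:risk} vanishes exactly when $f=f_h^*$ there.
\end{proof}

\end{document}
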